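# RANDOMIZATION REMOVES THE LOGARITHMIC PRICE OF AN UNKNOWN WARM-START DISTANCE: HIGH-PROBABILITY REGRET FOR OBLIVIOUS, FULLY OBSERVED LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that knows the distance $\varepsilon$ from its warm start to the offline optimum can guarantee regret $\varepsilon L\sqrt n$ on $n$ convex $L$-Lipschitz losses. Without $\varepsilon$, no constant multiple of this rate is attainable deterministically or in expectation. We show that a constant multiple is attainable with high probability when the losses are fixed in advance and revealed in full after each round. On a compact domain, with $L$ and $n\ge\delta^{-2}\ln^4(1/\delta)$ known, a randomized algorithm has regret at most
$$\big(\sqrt{2\ln(1/\delta)}+O(1)\big)\,\varepsilon L\sqrt n$$
with probability at least $1-\delta$. The bound holds at $\varepsilon=0$ and at every distance above a floor, which for fixed $\delta$ may be doubly exponentially small in $\sqrt n$. For large $n$, the coefficient is optimal up to an additive constant. The leading price of an unknown distance is thus set by the confidence level alone. We also prove that neither the floor nor obliviousness can be dropped, and we extend the guarantee to experts on geometrically spaced scales.

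## 1 INTRODUCTION

A retrieved or previously trained parameter seldom comes with a certificate of quality. It may already be optimal for the new task, or it may be far away. One would like to use it as effectively as a learner who has been told how good it is.

Anonymous (2027) formalize this goal in online convex optimization. The learner receives a warm start $h$ in a convex set of diameter $D$, and $\varepsilon$ is the distance from $h$ to the minimizers of the cumulative loss. An oracle that reveals $\varepsilon$ permits regret $\varepsilon L\sqrt n$. They ask whether a learner without the oracle can stay within a constant factor of this rate, and they prove that it cannot in expectation. Their answer agrees with the theory of parameter-free learning, where covering all distances in $[\rho,D]$ costs a factor of order $\sqrt{\ln(D/\rho)}$.

The obstruction is a matter of budget. To follow a distant optimum quickly, a learner must accept some loss relative to $h$ in case the trend reverses. It cannot earn this allowance on average, because random gradients make every move a fair bet.

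It can, however, earn the allowance with high probability. Suppose the learner watches the cumulative advantage of a bolder policy. It joins that policy when the advantage crosses a random level and leaves at a slightly higher level. On a fixed loss sequence, this loses only if the maximum advantage falls between the two levels. If the bolder policy ever becomes good enough to matter, the profit has already been collected.

The main difficulty is to do this at all scales together, since a union bound would put the number of scales back into the leading term. We arrange that only the largest few bets need to succeed.

**Contributions.**

- **The oracle rate without the oracle.** For oblivious, fully observed losses and a known, sufficiently long horizon, we attain a constant multiple of $\varepsilon L\sqrt n$ with any fixed confidence. The result covers $\varepsilon=0$ and all $\varepsilon\ge2^{-J}D$, using $J+2$ loss and subgradient evaluations per round. The range enters only through a term in $\ln(J+1)$ that is not multiplied by $\sqrt n$.
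- **The sharp price of confidence.** For large $n$, the best coefficient at failure probability $\delta$ is $\sqrt{2\ln(1/\delta)}\pm O(1)$. Separate lower bounds show that a term of order $\min\{n,1/\delta\}$, a positive floor, and obliviousness are each necessary.
- **Aggregation across scales.** The same selection rule combines arbitrary experts whose oblivious losses have dyadic ranges. With high probability it does no worse than a default action.

## 2 RELATED WORKS

**Comparator-adaptive OCO.** Streeter & McMahan (2012), McMahan & Orabona (2014), and Orabona & Pál (2016) developed regret bounds that adapt to the comparator norm at a logarithmic cost. Zhang et al. (2022) obtain
$$\rho L\sqrt n+\varepsilon L\sqrt n\,\big(\sqrt{2\ln(1+\varepsilon/\rho)}+O(1)\big)$$
for a chosen scale $\rho$, and show that the leading constant is optimal. Our leading term has $1/\delta$ in place of $\varepsilon/\rho$, and regret at $h$ is nonpositive. The lower bounds in this literature concern deterministic or expected regret, so there is no conflict.

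**The price of adaptivity in stochastic optimization.** The closest precedent for separating expectation from probability comes from i.i.d. optimization. Carmon & Hinder (2022; 2024) show that an unknown distance has a logarithmic price in expectation, but a doubly logarithmic price at constant confidence with stochastic gradients. Lawrence et al. (2025) remove the latter price given access to the sample functions. Kreisler et al. (2026) exploit a decomposition of the objective into a model and a loss. These works bound the error of one output on independent samples. We bound realized regret on an arbitrary fixed sequence.

**Consistency and multi-scale experts.** Even-Dar et al. (2008) and Kapralov & Panigrahy (2011) study the tradeoff between regret to the best expert and regret to a default. Bubeck et al. (2017) and Foster et al. (2017) aggregate experts with unequal ranges, paying a logarithm of the ratio of ranges.

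**Randomized commitment.** Awerbuch et al. (1996) pick a winner against an oblivious adversary by letting the probability of commitment grow geometrically with a candidate's past success. The logarithmic part of our threshold law uses their idea. Drucker (2013) also uses random timing to make high-confidence predictions on adversarial sequences. Here the bets can lose and have very different sizes, and their net profit must finance another learner.

**Tools.** Our deterministic component uses the hedging strategy of Cover (1967) and the direction–magnitude reduction of Cutkosky & Orabona (2018). It also uses addition of iterates (Cutkosky, 2019) and the constraint reduction of Cutkosky (2020). Our lower bounds use the anchoring losses of Anonymous (2027).

## 3 ONE-TASK SETUP

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $h\in\mathcal K$. In round $i=1,\dots,n$ the learner plays $w_i\in\mathcal K$. A convex $L$-Lipschitz loss $\ell_i$ is then revealed. Put
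$$F=\sum_{i=1}^n\ell_i,\qquad R_n(u)=\sum_{i=1}^n\ell_i(w_i)-F(u),\qquad r_n=\max_{u\in\mathcal K}R_n(u),$$
and let $\varepsilon=\operatorname{dist}(h,\arg\min_{\mathcal K}F)$. Norms are Euclidean. The learner knows $\mathcal K,h,L,n$, but not $\varepsilon$.

*Full information* means that after round $i$ the learner can evaluate $\ell_i$, and obtain a subgradient of norm at most $L$, at any point of $\mathcal K$. A task is *oblivious* if its losses are fixed before the learner draws its random numbers. The losses may depend on the algorithm. For such a task, probabilities refer only to the learner's randomness.

## 4 THE BENCHMARK AND THE BARRIER IN EXPECTATION

Online gradient descent (OGD) from $h$ with step $\varepsilon/(L\sqrt n)$ has regret at most $\varepsilon L\sqrt n$ (Zinkevich, 2003). This order is optimal even when $\varepsilon$ is revealed (Anonymous, 2027, Corollary 1).

The argument behind their Theorem 6 shows that two distances already defeat a guarantee in expectation. On $[-1,1]$ with $h=0$, present $N<n/2$ losses $-\xi_iw$ with $\xi_i=\pm1$. Then present $|w-u|$ in every remaining round, where $u\in\{0,1\}$. The unique optimizer is $u$.

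Suppose expected regret is nonpositive whenever $u=0$. The expected gain $\mathbb E\sum_{i\le N}\xi_iw_i$ is then nonnegative for every sign vector. Its average over sign vectors is zero, so it vanishes for each of them. Taking all signs positive and $u=1$ gives $\mathbb E r_n\ge N$.

## 5 UNKNOWN DISTANCE WITH HIGH PROBABILITY

Allowing a small probability of failure changes this linear rate to a square-root rate, at all covered distances simultaneously.

**Theorem 1 (Adaptation with high probability).** *There is a universal constant $C$ with the following property. Fix $\delta\in(0,1/2]$ and an integer $J\ge0$, and set*
$$\Lambda=\sqrt{2n\ln\frac1\delta}+C\sqrt n+\frac C\delta\,\ln\frac1\delta\,\ln\frac{J+1}\delta .$$
*There is a randomized full-information algorithm such that, on every oblivious task, with probability at least $1-\delta$,*
$$R_n(h)\le0\qquad\text{and}\qquad R_n(u)\le L\Lambda\max\{\|u-h\|,\,2^{-J}D\}\quad\text{for all }u\in\mathcal K.$$
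*On every realization, both inequalities hold with $LD\sqrt n$ added to their right-hand sides. Each round evaluates the loss and a subgradient at $J+2$ points.*

**Corollary 1 (Oracle rate).** *Suppose also that $n\ge\delta^{-2}\ln^4(1/\delta)$ and $\ln(J+1)\le\delta\sqrt n/\ln(1/\delta)$. On every oblivious task with $\varepsilon=0$ or $\varepsilon\ge2^{-J}D$,*
$$\Pr\Big(r_n\le\big(\sqrt{2\ln(1/\delta)}+3C\big)\,\varepsilon L\sqrt n\Big)\ge1-\delta .$$

Taking $J=O(\log n)$ covers a polynomial range of distances with logarithmically many evaluations per round. At a higher computational cost, the same regret bound permits a floor of the form $D\exp(-e^{c_\delta\sqrt n})$. In either case, the failure event adds at most $\delta LD\sqrt n$ to the bound on expected regret.

We now describe the algorithm, with losses rescaled so that $L=1$. It consists of a random selector and a deterministic baseline. Let $\rho_j=2^{j-J}D$ for $j=0,\dots,J$. Let $k$ be the least positive integer with $2^k\ge192k^2/\delta^2$, so that $10\le k=O(\ln(1/\delta))$. Define
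$$\theta=\frac\delta{4k},\qquad v_0=\frac\delta{4(J+1)},\qquad\gamma=\frac\delta{48k^3},\qquad\kappa=\sqrt{2n\ln(1/\gamma)},$$
$$\varphi(v)=\sqrt n\,v^{1/k}+\frac1\theta\ln\frac v{v_0},\qquad H=\varphi(e^\theta).$$
The function $\varphi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $H>0$.

**The selector.** Call paths $(X_{i,j})_{i=0}^n$, one for each scale $j$, *admissible* if
$$X_{0,j}=0,\qquad|X_{i,j}-X_{i-1,j}|\le1,\qquad X_{i',j}-X_{i,j}\ge-\sqrt n\quad(i\le i').$$
Draw $V_0,\dots,V_J$ independently and uniformly from $(0,1)$. Scale $j$ *opens* when its path first reaches or exceeds $\varphi(V_j)$. It *closes* when its path first reaches or exceeds $\varphi(e^\theta V_j)$.

Before round $i$, take the $k$ largest scales that have opened by time $i-1$, or all of them if there are fewer. Let $O_i$ consist of those among them that have not yet closed. Define the profit and the largest scale to reach $H$ by
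$$W=\sum_{i=1}^n\sum_{j\in O_i}\rho_j(X_{i,j}-X_{i-1,j}),\qquad\rho^\star=\max\{\rho_j:\max_iX_{i,j}\ge H\},$$
with $\rho^\star=0$ if no path reaches $H$.

**Lemma 1 (Selection across scales).** *For any fixed admissible paths, $W\ge-2D\sqrt n$ always. With probability at least $1-\delta$,*
$$W\ge2k\gamma\rho^\star\sqrt n .$$

*Proof idea.* Given that a scale opens, it fails to close with probability at most $\theta$. This conditional bound holds however unlikely the opening was. We may therefore condition on the set of opened scales and take a union bound over only its $k$ largest members. Their profit covers all smaller scales, whose possible losses form a geometric series.

**The baseline.** For each $j$, let $x_{i,j}$ be the iterate of OGD on $\mathcal K\cap B(h,\rho_j)$, started at $h$ with step $\rho_j/\sqrt n$ and using its own subgradients. The baseline $y_i$ and the paths are defined together, round by round.

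Let $\sigma_j$ be the first round in which $X_{i,j'}\ge H$ for some $j'\ge j$, or $n$ if there is none. Scale $j$ is *watched* in rounds $i\le\sigma_j$ and *live* afterwards. Thus $\sigma_0\le\dots\le\sigma_J$, and the status of a scale is known before each round.

When scale $j$ becomes live, it starts the linear learner of Lemma 4 with radius $\rho_j$. That learner produces vectors $z_{i,j}$ of norm at most $\rho_j$. Set
$$z_i=h+\sum_{j\text{ live}}z_{i,j},\qquad y_i=\Pi_{\mathcal K}(z_i).$$
All live learners receive the subgradient at $y_i$, corrected as in Lemma 5. For a watched scale, record the normalized advantage
$$s_{i,j}=\frac{\ell_i(y_i)-\ell_i(x_{i,j})}{2\rho_j},$$
and for a live scale put $s_{i,j}=0$. Starting from $b_{1,j}=0$ and $X_{0,j}=0$, update
$$X_{i,j}=X_{i-1,j}+b_{i,j}s_{i,j},\qquad b_{i+1,j}=\Pi_{[0,1]}\big(b_{i,j}+s_{i,j}/\sqrt n\big).\tag{1}$$

**Lemma 2 (Baseline regret).** *These paths are admissible and depend only on the losses. Moreover,*
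$$\sum_i\ell_i(y_i)-F(h)\le2\gamma\rho^\star\sqrt n,$$
*and for every $u\in\mathcal K$,*
$$\sum_i\ell_i(y_i)-F(u)\le(\kappa+4H+15\sqrt n)\max\{\|u-h\|,\rho_0\}+2\gamma\rho^\star\sqrt n .$$

*Proof idea.* While a scale is watched, its path is below $H$ until the last such round, so the baseline has little regret to comparators at that scale. Once it is live, its own linear learner controls that regret at a cost of $\gamma\rho_j\sqrt n$. Only scales up to $\rho^\star$ incur this cost.

**The played point.** Run the selector on these paths and play
$$w_i=y_i+\frac1k\sum_{j\in O_i,\ j\text{ watched}}b_{i,j}\,(x_{i,j}-y_i).\tag{2}$$
By convexity, the total loss is at most that of the baseline minus $2W/k$. Lemma 1 shows that this gain cancels the term in $\rho^\star$, which is the only term of Lemma 2 not controlled by the comparator. No feedback from $w_i$ enters the paths, so they are independent of the thresholds.

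## 6 THE PRICE OF CONFIDENCE AND THE ROLE OF THE ASSUMPTIONS

Throughout this section, $\mathcal K=[-D/2,D/2]$ and $h=0$. Algorithms may be randomized and have full information.

**Theorem 2 (Lower bound at a given confidence).** *Let $\delta\in(0,1/2]$ and $A\ge0$. Suppose an algorithm satisfies $\Pr(r_n\le AL\varepsilon)\ge1-\delta$ on every oblivious task with $\varepsilon\in\{0,D/2\}$. Then*
$$A\ge\big\lfloor\min\{n/2,\,1/(4\delta)\}\big\rfloor .$$
*If $n\ge n_0(\delta)$, where $n_0$ depends only on $\delta$, then also*
$$A\ge\big(\sqrt{2\ln(1/\delta)}-4\big)\sqrt n .$$

*Proof idea.* Against random signs the learner's gain has mean zero. Its gains on successful runs must therefore be offset on the failure event. A subgaussian gain can lose only a limited amount on an event of probability $\delta$. The term $1/\delta$ arises because the first move away from $h$ must be spread over many possible rounds.

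**Corollary 2 (Sharp price of an unknown distance).** *Fix $\delta\in(0,1/2]$. Let $n$ be sufficiently large in terms of $\delta$, and let $J\ge1$ satisfy $\ln(J+1)\le\delta\sqrt n/\ln(1/\delta)$. Let $\lambda^\star$ be the infimum of all $\lambda\ge0$ for which some algorithm has $\Pr(r_n\le\lambda\varepsilon L\sqrt n)\ge1-\delta$ on every oblivious task with $\varepsilon=0$ or $\varepsilon\ge2^{-J}D$. Then*
$$\sqrt{2\ln(1/\delta)}-4\le\lambda^\star\le\sqrt{2\ln(1/\delta)}+3C .$$

This combines Corollary 1 and Theorem 2. The next two results show why the statement has a floor and requires oblivious losses.

**Proposition 1 (A floor is necessary).** *For every algorithm, every $n\ge2$, and every $\eta>0$, there is an oblivious task with $\varepsilon>0$ on which*
$$\Pr\big(r_n\ge\lfloor n/2\rfloor L\varepsilon\big)\ge1-\eta .$$

**Proposition 2 (Obliviousness is necessary).** *Let $n\ge3$ and $N=\lfloor(n-1)/2\rfloor$. There is an adversary that observes past plays, always produces $\varepsilon\in\{0,D/2\}$, and forces every algorithm to have*
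$$\Pr\big(r_n>NL\varepsilon/4\big)\ge\tfrac14-e^{-N/32}.$$

## 7 EXTENSION: EXPERTS ON MANY SCALES

The selector uses no Euclidean structure. Consider experts $j=0,\dots,J$ with losses $c_{i,j}\in[-\rho_j,\rho_j]$, together with a default action of loss zero. The learner plays a mixture, pays its average loss, and observes all losses.

**Theorem 3 (Aggregation on dyadic scales).** *Let $\delta$ and $\Lambda$ be as in Theorem 1. There is a randomized learner whose total loss on every oblivious sequence is, with probability at least $1-\delta$, at most*
$$\min\Big\{0,\ \min_j\Big(\sum_ic_{i,j}+2\Lambda\rho_j\Big)\Big\}.$$

For an application, let the losses be convex and $L$-Lipschitz in any norm. Take any deterministic algorithms whose iterates $x_{i,j}$ stay within distance $\rho_j$ of $h$, and set $c_{i,j}=(\ell_i(x_{i,j})-\ell_i(h))/L$. With probability at least $1-\delta$, playing the corresponding convex combinations does no worse than $h$. On the same event, it comes within $2L\Lambda\rho_j$ of the actual loss of algorithm $j$, for every $j$.

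## 8 LIMITATIONS AND CONCLUSION

The algorithm needs $n$, $L$, a bounded domain, and evaluations away from the played point. We make no claim for feedback consisting only of the subgradient at that point. The guarantee concerns realized regret at a prescribed horizon. It does not hold uniformly over time, and it does not by itself give a high-probability bound on population risk.

Two quantitative gaps remain. The term in $1/\delta$ is matched only up to logarithms, and the smallest possible floor is not determined. The universal constants have not been optimized.

For oblivious, fully observed losses and long horizons, the leading term is settled. A learner that accepts failure probability $\delta$ pays a factor $\sqrt{2\ln(1/\delta)}\pm O(1)$ over the oracle rate, and this factor is unchanged across a doubly exponential range of distances.

## A NOTATION AND REUSABLE PROOF TOOLS

We take $L=1$ and keep the parameters of Section 5. Note that $\kappa\ge\sqrt n$ and $e^{-\kappa^2/(2n)}=\gamma$. Write $x_+=\max\{x,0\}$. The tools in this section are standard, and we prove the three lemmas in the form we need.

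**OGD on an interval.** Projected OGD with step $\eta$ and subgradients of norm at most one has regret at most
$$\frac{\|x-u\|^2}{2\eta}+\frac{\eta n}2\tag{3}$$
against a feasible $u$ on any interval of at most $n$ rounds. Here $x$ is its iterate at the start of the interval (Zinkevich, 2003).

**Lemma 3 (Scalar hedge).** *For a known $m\le n$, there is a deterministic rule choosing $a_i\in[0,1]$ before seeing $s_i\in[-1,1]$ with the following properties. Writing $S_i=s_1+\dots+s_i$,*
$$\sum_{i=1}^ma_is_i\ge(S_m-\kappa)_+-\gamma\sqrt n,$$
*and for every $0\le t\le m$,*
$$\sum_{i=t+1}^ma_is_i\ge-(S_t-S_m)_+-\sqrt n .$$

*Proof.* With independent uniform signs $\xi_i$, define $P_i(x)=\mathbb E(x+\xi_{i+1}+\dots+\xi_m-\kappa)_+$. This function is convex, nondecreasing, and 1-Lipschitz. Hence
$$a_i=\tfrac12\big(P_i(S_{i-1}+1)-P_i(S_{i-1}-1)\big)\in[0,1].$$
Convexity gives
$$P_i(S_i)\le\tfrac{1+s_i}2P_i(S_{i-1}+1)+\tfrac{1-s_i}2P_i(S_{i-1}-1)=P_{i-1}(S_{i-1})+a_is_i .$$
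Therefore $\sum_{i>t}a_is_i\ge(S_m-\kappa)_+-P_t(S_t)$. For the first claim, Hoeffding's inequality yields
$$P_0(0)\le\int_\kappa^\infty e^{-x^2/(2n)}\,dx\le\frac n\kappa\,\gamma\le\gamma\sqrt n .$$
For the second, use $P_t(S_t)\le(S_t-\kappa)_++\sqrt n$. □

**Lemma 4 (Linear learner of radius $\rho$).** *For a known $m\le n$ and $\rho>0$, there is a deterministic rule choosing $\|z_i\|\le\rho$ before seeing $\|g_i\|\le1$ such that*
$$\sum_{i=1}^m\langle g_i,z_i-v\rangle\le\|v\|(\kappa+\sqrt n)+\gamma\rho\sqrt n\qquad(\|v\|\le\rho),\tag{4}$$
$$\sum_{i=t+1}^m\langle g_i,z_i\rangle\le2\rho\sqrt n\qquad(0\le t\le m).\tag{5}$$

*Proof.* Let $d_i$ be OGD on the unit ball, started at zero with step $1/\sqrt n$. Put $s_i=-\langle g_i,d_i\rangle$. By (3),
$$\Big\|\sum_ig_i\Big\|\le S_m+\sqrt n,\qquad S_t-S_m\le\sqrt n .$$
Play $z_i=\rho a_id_i$ with $a_i$ from Lemma 3, so that $\langle g_i,z_i\rangle=-\rho a_is_i$. The second part of that lemma gives (5). Its first part gives (4), because
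$$-\sum_i\langle g_i,v\rangle\le\|v\|(S_m+\sqrt n)\le\|v\|(\kappa+\sqrt n)+\rho(S_m-\kappa)_+ .\qquad\square$$

**Lemma 5 (Constraint correction).** *Let $y=\Pi_{\mathcal K}(z)$ and $\nu=(z-y)/\|z-y\|$, with $\nu=0$ if $z=y$. For any $g$, put $\tilde g=g-\min\{0,\langle g,\nu\rangle\}\nu$. Then $\|\tilde g\|\le\|g\|$, and*
$$\langle g,y-u\rangle\le\langle\tilde g,z-u\rangle\qquad\text{for all }u\in\mathcal K .$$

*Proof.* If $\langle g,\nu\rangle\ge0$, then $\tilde g=g$ and $\langle g,z-y\rangle\ge0$. Otherwise $\tilde g$ is the orthogonal projection of $g$ onto $\nu^\perp$, and
$$\langle\tilde g,z-u\rangle=\langle g,y-u\rangle-\langle g,\nu\rangle\langle\nu,y-u\rangle .$$
The claim follows from the projection inequality $\langle\nu,y-u\rangle\ge0$. □

**Anchoring.** For the lower bounds, rescale to $\mathcal K=[-1,1]$. Suppose the first $N$ losses are $-\xi_iw$ with $\xi_i=\pm1$, and the rest are $|w-u|$. Put $S=\sum_{i\le N}\xi_i$ and $G=\sum_{i\le N}\xi_iw_i$. If $|S|<n-N$, then $u$ is the unique minimizer of $F(w)=-Sw+(n-N)|w-u|$. The final rounds contribute nonnegative regret, so
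$$\varepsilon=|u|,\qquad r_n\ge uS-G .\tag{6}$$

## B PROOFS

### B.1 Selection Across Scales

*Proof of Lemma 1.* **Step 1: The profit of one scale.** The set of scales that have opened only grows. A scale that leaves its $k$ largest members therefore never returns. Hence each $j$ belongs to $O_i$ during a single, possibly empty, interval of rounds. By admissibility it contributes at least $-\rho_j\sqrt n$. Summing gives $W\ge-2D\sqrt n$.

Let $\mathcal E=\{j_1>j_2>\cdots\}$ be the set of scales that open by time $n$. Call its first $\min\{k,|\mathcal E|\}$ members the *leaders*. A leader is held from its opening until its closing, or until round $n$ if it never closes.

If $V_j>v_0$, then $\varphi(V_j)>0$, so the path is below $\varphi(V_j)+1$ when $j$ opens. Also,
$$\varphi(e^\theta v)-\varphi(v)=\sqrt n\,v^{1/k}(e^{\theta/k}-1)+1\ge\frac\theta k\sqrt n\,v^{1/k}+1 .$$
Thus a leader with $V_j>v_0$ that closes contributes at least
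$$Q_j:=\frac\theta k\,V_j^{1/k}\rho_j\sqrt n .$$

**Step 2: Four good events.** Each of the following fails with probability at most $\delta/4$.

(a) *Every $V_j$ exceeds $v_0$.* The failure probability is at most $(J+1)v_0=\delta/4$.

(b) *Every leader closes.* Put $m_j=\varphi^{-1}(\max_iX_{i,j})$, which is deterministic. Scale $j$ opens exactly when $V_j\le m_j$, and closes exactly when $V_j\le e^{-\theta}m_j$. Conditional on $\mathcal E$, each $V_j$ with $j\in\mathcal E$ is uniform on $(0,\min\{1,m_j\})$. It fails to close with conditional probability at most $1-e^{-\theta}\le\theta$. The leaders are determined by $\mathcal E$, so a union bound gives $k\theta=\delta/4$.

(c) *If $|\mathcal E|>k$, then $Q_{j_1}\ge3\rho_{j_{k+1}}\sqrt n$.* Suppose this fails, with $j_{k+1}=j$ and $j_1=j'\ge j+k$. Since $V_{j'}\le V_{j'}^{1/k}$,
$$V_{j'}<\frac{3k}\theta\,2^{j-j'} .$$
In addition, $j$ is the $k$th largest member of $\mathcal E\setminus\{j'\}$. Call the latter event $B_{j,j'}$. It is independent of $V_{j'}$, and it implies that $j$ has rank $k$ or $k+1$ in $\mathcal E$.

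Let $p_j$ be the probability that $j$ has one of these two ranks. Then $\Pr(B_{j,j'})\le p_j$ and $\sum_jp_j\le2$. The failure probability is therefore at most
$$\sum_jp_j\sum_{l\ge k}\frac{3k}\theta\,2^{-l}\le\frac{12k}\theta\,2^{-k}=\frac{48k^2}\delta\,2^{-k}\le\frac\delta4 .$$

(d) *If $\rho^\star=\rho_{j^\star}>0$, then $V_{j^\star}\ge\delta/4$.* The index $j^\star$ is deterministic, so the failure probability is at most $\delta/4$.

**Step 3: Add the profits.** Assume (a)–(d), and let $Q\ge0$ be the sum of $Q_j$ over the leaders. They contribute at least $Q$. If other scales open, then by (c) they lose at most
$$\sqrt n\sum_{j\le j_{k+1}}\rho_j\le2\rho_{j_{k+1}}\sqrt n\le\tfrac23Q .$$
Hence $W\ge Q/3\ge0$, which settles the case $\rho^\star=0$.

Suppose $\rho^\star>0$. Scale $j^\star$ opens because $H>\varphi(1)$. If it is a leader, then (d) and $2^k\ge4/\delta$ give $V_{j^\star}^{1/k}\ge1/2$. Therefore
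$$W\ge\frac{Q_{j^\star}}3\ge\frac\theta{6k}\,\rho^\star\sqrt n=2k\gamma\rho^\star\sqrt n .$$
If it is not a leader, then $j^\star\le j_{k+1}$, and (c) gives $W\ge Q_{j_1}/3\ge\rho^\star\sqrt n$. This suffices because $2k\gamma\le1$. □

### B.2 Baseline Regret

*Proof of Lemma 2.* **Step 1: Admissibility.** The construction uses no random numbers. If $j$ is watched in round $i$, only smaller scales can be live. Thus
$$\|y_i-h\|\le\|z_i-h\|\le\sum_{j'<j}\rho_{j'}\le\rho_j .$$
Since $\|x_{i,j}-h\|\le\rho_j$, we have $|s_{i,j}|\le1$.

The weights in (1) are OGD on $[0,1]$ for the losses $b\mapsto-bs_{i,j}$. Applying (3) with comparators $0$ and $1$ gives, on every interval $I$,
$$\sum_{i\in I}b_{i,j}s_{i,j}\ge\Big(\sum_{i\in I}s_{i,j}\Big)_+-\sqrt n .$$
The paths are therefore admissible. Moreover, $X_{\sigma_j-1,j}<H$, so $X_{\sigma_j,j}\le H+1$ and
$$\sum_{i\le\sigma_j}s_{i,j}\le H+1+\sqrt n .\tag{7}$$

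**Step 2: Regret to the warm start.** Let $\tilde g_i$ be the corrected subgradient at $y_i$. Convexity and Lemma 5 give
$$\ell_i(y_i)-\ell_i(u)\le\sum_{j\text{ live}}\langle\tilde g_i,z_{i,j}\rangle-\langle\tilde g_i,u-h\rangle .\tag{8}$$
Every scale that becomes live has $\rho_j\le\rho^\star$, so the radii of these scales sum to at most $2\rho^\star$. Take $u=h$, sum (8), and apply (4) with $v=0$ to each live learner. This proves the first bound.

**Step 3: Regret to another comparator.** Let $j$ be the least index with $\rho_j\ge\|u-h\|$. Then $\rho_j\le2\max\{\|u-h\|,\rho_0\}$. By (3), the iterates $x_{i,j}$ have regret at most $\rho_j\sqrt n$ to $u$ on every initial interval. Combining this with (7),
$$\sum_{i\le\sigma_j}\big(\ell_i(y_i)-\ell_i(u)\big)\le\rho_j(2H+2+3\sqrt n).$$

If $\sigma_j<n$, sum (8) over $i>\sigma_j$ and split the learners into three groups.

- Learner $j$ runs on exactly these rounds. Apply (4) with $v=u-h$.
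- A larger scale starts no earlier, so its whole run lies within these rounds. Apply (4) with $v=0$.
- A smaller scale starts no later. By (5), these scales together contribute at most $2\sqrt n\sum_{j'<j}\rho_{j'}\le2\rho_j\sqrt n$.

The regret after $\sigma_j$ is thus at most $\|u-h\|(\kappa+\sqrt n)+2\rho_j\sqrt n+2\gamma\rho^\star\sqrt n$. In all cases the total is at most
$$\|u-h\|(\kappa+\sqrt n)+\rho_j(2H+2+5\sqrt n)+2\gamma\rho^\star\sqrt n .$$
Substituting the bound on $\rho_j$ and using $1\le\sqrt n$ completes the proof. □

### B.3 The Main Upper Bound

*Proof of Theorem 1 and Corollary 1.* Since $|O_i|\le k$ and $b_{i,j}\in[0,1]$, the point (2) is a convex combination of points of $\mathcal K$. It is determined before $\ell_i$ is revealed. Live scales have zero path increments, so convexity gives
$$\sum_i\ell_i(w_i)\le\sum_i\ell_i(y_i)-\frac2kW .\tag{9}$$

On an oblivious task the paths are fixed, and Lemma 1 applies. With probability at least $1-\delta$, we have $2W/k\ge4\gamma\rho^\star\sqrt n$. Together with Lemma 2, this proves both inequalities with $\kappa+4H+15\sqrt n$ in place of $\Lambda$. On every realization, the additional term is at most $(2\gamma+4/k)D\sqrt n\le D\sqrt n$.

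It remains to simplify the coefficient. Using $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$ and $k=O(\ln(1/\delta))$,
$$\kappa\le\sqrt{2n\ln(1/\delta)}+\frac{\ln(48k^3)}{\sqrt{2\ln(1/\delta)}}\sqrt n=\sqrt{2n\ln(1/\delta)}+O(\sqrt n),$$
uniformly over $\delta\le1/2$. Also,
$$H\le3\sqrt n+\frac{4k}\delta\ln\frac{4(J+1)}\delta .$$
Hence $\kappa+4H+15\sqrt n\le\Lambda$ for a universal $C$. Losses and subgradients are evaluated only at $y_i,x_{i,0},\dots,x_{i,J}$.

Under the assumptions of Corollary 1, the last term of $\Lambda$ is at most $2C\sqrt n$. If $\varepsilon=0$, then $r_n=R_n(h)$. Otherwise apply the theorem to a closest optimizer. □

### B.4 Lower Bound at a Given Confidence

*Proof of Theorem 2.* **Step 1: The first move.** Let $T$ be the first round with $w_i\ne0$ when every loss is $-w$, with $T=\infty$ if there is none. For $0\le m<n/2$, consider the task with $m$ losses $-w$ followed by losses $|w|$. It has $\varepsilon=0$.

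With the same random numbers, the first $m+1$ plays agree on the two tasks. On the second task, the event $T=m+1$ implies $r_n>0$. Hence $\Pr(T=m+1)\le\delta$.

For $M=\lfloor\min\{n/2,1/(4\delta)\}\rfloor$, it follows that $\Pr(T>M)\ge3/4>\delta$. The task with all losses $-w$ has $\varepsilon=1$, and its regret $\sum_i(1-w_i)$ is at least $M$ on this event. Thus $A\ge M$.

**Step 2: A random task.** Put $q=\sqrt{2\ln(1/\delta)}$. The second claim is trivial for $q<4$, so assume $q\ge4$. Let $N=n-\lceil n^{2/3}\rceil$ and draw independent uniform signs $\xi_1,\dots,\xi_N$. Use the anchored task with $u=1$ if $S>A$, and $u=0$ otherwise. Each realization of the signs defines an oblivious task.

When $|S|<n-N$ and $r_n\le A\varepsilon$, inequality (6) gives $G\ge(S-A)_+$. Let $B$ be the event $G<(S-A)_+$, and let $p$ be its probability over the signs and the learner. By the hypothesis and Chebyshev's inequality,
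$$p\le\delta+n^{-1/3}\le2\delta$$
for $n\ge\delta^{-3}$.

**Step 3: Bound the loss on failure.** Since $|w_i|\le1$ and $w_i$ is chosen before $\xi_i$ is seen, $\mathbb EG=0$ and $\mathbb Ee^{-tG}\le e^{nt^2/2}$. If $p>0$, Jensen's inequality gives
$$\exp\big(t\,\mathbb E[-G\mid B]\big)\le e^{nt^2/2}/p\qquad(t>0).$$
Optimize over $t$, and use that $p\sqrt{\ln(1/p)}$ increases on $(0,e^{-1/2})$. This yields
$$\mathbb E[-G\mathbf 1_B]\le p\sqrt{2n\ln(1/p)}\le2\delta q\sqrt n ,$$
and the final bound also holds when $p=0$. Outside $B$ we have $G\ge(S-A)_+$. Therefore
$$0=\mathbb EG\ge\sqrt n\,\big(\Pr(S\ge A+\sqrt n)-2\delta\big)-2\delta q\sqrt n ,$$
which rearranges to
$$\Pr(S\ge A+\sqrt n)\le2\delta(1+q).\tag{10}$$

**Step 4: Compare with the Gaussian tail.** Suppose $A\le(q-3)\sqrt n$. The left side of (10) is then at least $\Pr(S\ge(q-2)\sqrt n)$. Since $N/n\to1$, this converges to the standard Gaussian tail at $q-2$. Integrating the density over $[q-2,q-1]$ bounds that tail below by
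$$\frac{e^{-(q-1)^2/2}}{\sqrt{2\pi}}=\delta\,\frac{e^{q-1/2}}{\sqrt{2\pi}}>2\delta(1+q)\qquad(q\ge4).$$
This contradicts (10) once $n$ exceeds a threshold depending only on $\delta$. □

### B.5 Necessity of a Floor and of Obliviousness

*Proof of Proposition 1.* Let $N=\lfloor n/2\rfloor$. We choose $1\ge e_1\ge\dots\ge e_N>0$ recursively and set $\ell_i(w)=|w-e_i|$ for $i\le N$. Once $e_1,\dots,e_{i-1}$ are fixed, so is the law of $w_i$. The intervals $(0,2e)$ decrease to the empty set as $e\downarrow0$. We can therefore choose $e_i$ with
$$\Pr(0<w_i<2e_i)\le\eta/N .$$
Use $|w-e_N|$ in all remaining rounds. The sequence is deterministic. More than half of its losses are centered at $e_N$, so $e_N$ is the unique optimizer and $\varepsilon=e_N$.

With probability at least $1-\eta$, no $w_i$ with $i\le N$ lies in $(0,2e_i)$. On this event $\ell_i(w_i)\ge e_i$, whereas $\ell_i(e_N)=e_i-e_N$. Each of the first $N$ rounds contributes at least $\varepsilon$ to regret, and later rounds contribute a nonnegative amount. □

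*Proof of Proposition 2.* Draw independent signs $\xi_1,\dots,\xi_N$ with $\Pr(\xi_i=1)=3/4$. Present $-\xi_iw$ up to and including the first round $T\le N$ in which $w_T\ne0$, and present $|w|$ afterwards. By (6), $\varepsilon=0$ and $r_n\ge-\xi_Tw_T$. Given the history and $w_T$, this is positive with probability at least $1/4$.

If the learner plays zero throughout the first $N$ rounds, present $|w-1|$ afterwards. Then $\varepsilon=1$ and $r_n\ge S=\sum_{i\le N}\xi_i$. Hoeffding's inequality gives $\Pr(S\le N/4)\le e^{-N/32}$.

Let $p$ be the probability of a nonzero play in the first $N$ rounds. The two cases give
$$\Pr(r_n>N\varepsilon/4)\ge\frac p4+(1-p)-e^{-N/32}\ge\frac14-e^{-N/32}.\qquad\square$$

### B.6 Experts on Many Scales

*Proof of Theorem 3.* We replace the baseline by nested mixtures. Mixture $-1$ is the default action. Mixture $j$ puts weight $a_{i,j}$ on expert $j$ and the rest on mixture $j-1$. Let $e_{i,j}$ be its loss in round $i$, so that $|e_{i,j}|\le\rho_j$ and
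$$\bar s_{i,j}:=\frac{e_{i,j-1}-c_{i,j}}{2\rho_j}\in[-1,1].$$

Define watched and live scales as in Section 5. While $j$ is watched, set $a_{i,j}=0$ and $s_{i,j}=\bar s_{i,j}$. While it is live, set $s_{i,j}=0$ and choose $a_{i,j}$ by applying Lemma 3 to the values $\bar s_{i,j}$ on the live rounds. Build the paths by (1). As in Section B.2, they are deterministic and admissible, and they satisfy (7).

Put $E_j=\sum_ie_{i,j}$. Let $\zeta_j=2\gamma\rho_j\sqrt n$ if $j$ ever becomes live, and $\zeta_j=0$ otherwise. Lemma 3 and (7) give
$$E_j-E_{j-1}=-2\rho_j\sum_ia_{i,j}\bar s_{i,j}\le\zeta_j,$$
$$E_j-\sum_ic_{i,j}=2\rho_j\sum_i(1-a_{i,j})\bar s_{i,j}\le2\rho_j(H+1+\sqrt n+\kappa)+\zeta_j .$$
Since $E_{-1}=0$, $\sum_j\zeta_j\le4\gamma\rho^\star\sqrt n$, and $H+1+\sqrt n+\kappa\le\Lambda$,
$$E_J\le\min\Big\{0,\ \min_j\Big(\sum_ic_{i,j}+2\Lambda\rho_j\Big)\Big\}+4\gamma\rho^\star\sqrt n .$$

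The learner puts weight $b_{i,j}/k$ on each watched expert $j\in O_i$, and the remaining weight on mixture $J$. When $j$ is watched, so are all larger scales, and hence $e_{i,J}=e_{i,j-1}$. The learner's total loss is therefore exactly $E_J-2W/k$. By Lemma 1, $2W/k\ge4\gamma\rho^\star\sqrt n$ with probability at least $1-\delta$. □
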